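\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{Sharp thresholds for the Noise Collector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Noise Collector of Moscoso, Novikov, Papanicolaou and Tsogka finds the support of an
$M$-sparse vector $\rho\in\R^K$ from $N$ measurements with noise $e$ of unknown level. It appends
$\Sigma$ random columns to the measurement matrix and minimizes a weighted $\ell_1$-norm. The
existing guarantees have unspecified constants, depend on the dynamic range of $\rho$, and need
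$N^\beta$ independent columns with $\beta>1$. We find the sharp thresholds for the weight and for the
admissible noise. They hold for any dynamic range and already for $\Sigma=(1+\eps)N$. If
$\Sigma/N\to\infty$ and the coherence is $o(1/M)$, the support is recovered up to
$\|e\|=\rho_{\min}\sqrt N/(\sqrt{2\ln K}+\sqrt{2\ln M})$. For Gaussian noise no estimator goes
further, even if it knows the noise level and the sparsity. We prove the same thresholds for the fast
circulant collector after one random rotation, and extend the guarantees to deterministic and
heavy-tailed noise.
\end{abstract}

Consider data
\begin{equation}\label{data}
b=\Ac\rho+e\in\R^N,
\end{equation}
where $\Ac$ has $K>N$ columns $a_j$ of unit length, $\rho$ has $M$ nonzero entries, and the size of the
noise $e$ is unknown. To find the support of $\rho$, Moscoso, Novikov, Papanicolaou and
Tsogka~\cite{NC} draw a random $N\times\Sigma$ matrix $\Cc$, the \emph{Noise Collector}, and solve
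\begin{equation}\label{NC}
(\rho_\tau,\eta_\tau)\in\arg\min\big\{\tau\|x\|_1+\|\eta\|_1:\ \Ac x+\Cc\eta=b\big\}.
\end{equation}
They take $\Sigma=N^\beta$ independent columns, isotropic noise and $\tau=c_0\sqrt{\ln N}$, and assume
$|\ip{a_i}{a_j}|\le1/(3M)$ for $i\ne j$. Their theorems state that $\rho_\tau$ has no false positives at any
noise level, and that its support is exact if $\|e\|\le c_2\|\Ac\rho\|/\sqrt{\ln N}$. Here and below
$\|\cdot\|$ is the Euclidean norm. The journal version~\cite{PNAS}, restated as Theorem~1
of~\cite{Quad}, has the strongest guarantee for~\eqref{NC} that we know. There $\tau$ is an unspecified
constant, and the support is exact if
\begin{equation}\label{old}
\max(1,\|e\|)\le c_1\frac{\|\Ac\rho\|^2}{\|\rho\|_1}\sqrt{\frac N{\ln N}} .
\end{equation}
The constant $c_1$ is also unspecified, and it depends on $\rho_{\min}/\|\rho\|_\infty$, where $\rho_{\min}$
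is the smallest nonzero $|\rho_i|$.

These results do not say which weight to use, how large the collector must be, or how much is lost by
using it. We answer the three questions with sharp constants.

\head{Main Results.} Let $m=\Sigma/N$. We treat two collectors.
\begin{itemize}
\item The \emph{spherical} collector has independent columns, uniform on $\mathbb S^{N-1}$. We only need
$m\ge m_0$ for a fixed $m_0>1$.
\item The \emph{fast} collector is $\Cc=Q[\Cc_1|\cdots|\Cc_m]$. The blocks $\Cc_i$ are circulant and are
generated by independent uniform unit vectors. The matrix $Q$ is an independent uniformly distributed
orthogonal matrix. We need $\ln m/\ln\ln N\to\infty$, which includes $\Sigma=N^\beta$ for all $\beta>1$.
\end{itemize}
The thresholds depend on the collector through two numbers. With $\xi$ a standard normal variable, define
$h>0$ and $\chi>0$ by
\begin{equation}\label{hchi}
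\Pp(|\xi|>h)=\frac1m,\qquad \chi^2=1-m\,\E(|\xi|-h)_+^2 .
\end{equation}
We call $\chi$ the \emph{efficiency}. It is bounded away from zero for $m\ge m_0$, and is about $0.63$ for
$m=2$ and $0.85$ for $m=16$. As $m\to\infty$, $h\sim\sqrt{2\ln m}$ and $\chi\to1$.

All limits are as $N\to\infty$, with $M$, $\ln K$ and $\ln\Sigma$ of order $o(N)$. We fix $\eps>0$ and
$\kappa\ge0$. \emph{With high probability} means with probability $1-o(N^{-\kappa})$. Put
\[
\sigma=\|e\|/\sqrt N>0,\qquad \lambda=\tau h,\qquad t_n=\sqrt{2\ln(nN^\kappa)} .
\]
Unless stated otherwise, $\Ac$ and $\rho$ are deterministic, and $e$ is independent of $\Cc$ and uniform on
the sphere of radius $\sigma\sqrt N$. Gaussian noise is covered by conditioning on its length. Statements
about $\rho_\tau$ refer to every minimizer of~\eqref{NC}, and to both collectors.

The first theorem locates the weight at which phantom signals disappear.

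\head{Theorem 1 (The no-phantom weight):} Let $\rho=0$. If $\tau\ge(1+\eps)t_K/h$, then $\rho_\tau=0$ with
high probability. If $\max_{i\ne j}|\ip{a_i}{a_j}|\to0$ and $\tau\le(1-\eps)\sqrt{2\ln K}/h$, then
$\rho_\tau\neq0$ with probability tending to one. For the spherical collector and all $\Sigma\ge N\ge2$,
\begin{equation}\label{exact}
\Pp(\rho_\tau=0)=\Pp\big(\|\Ac^T\zeta\|_\infty<\tau T\big).
\end{equation}
Here $\zeta$ is uniform on $\mathbb S^{N-1}$, and $T$, independent of $\zeta$, is the $N$-th largest of $\Sigma$
independent copies of $|\zeta_1|$.

\medskip
Now let $S=\supp\rho$ be nonempty, $s=\sign\rho_S$ and $G=\Ac_S^T\Ac_S$. We assume that the eigenvalues
of $G$ stay between two positive constants. Let $V$ be the range of $\Ac_S$, let $P$ be the orthogonal
projection on $V$, and let $d=\Ac_SG^{-1}s$. In place of a coherence bound we use
\[
\theta=\max_{j\notin S}\|G^{-1}\Ac_S^Ta_j\|_1,\qquad \theta_s=\max_{j\notin S}|\ip{a_j}{d}|\le\theta,
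\]
\[
\Lambda=\|G^{-1}s\|_\infty,\qquad \omega^2=\max_{i}(G^{-1})_{ii},\qquad q=\lambda^2\|d\|^2/N .
\]

\head{Theorem 2 (No false discoveries):} If $(1-\theta)\lambda\ge(1+\eps)t_K$, then, for any noise level,
$\supp\rho_\tau\subseteq S$ with high probability.

\medskip
Our main theorem gives the noise level up to which the whole support is found.

\head{Theorem 3 (Exact recovery):} Suppose that $\chi^2-q$ is bounded below by a positive constant and
that $\Lambda\lambda=o(\sqrt N)$. If
\begin{equation}\label{main}
(1-\theta_s)\lambda\ge(1+\eps)\sqrt{1-q}\;t_K,\qquad
\rho_{\min}\ge(1+\eps)\,\sigma\,\frac{\Lambda\lambda+\omega\sqrt{1-q}\;t_M}{\sqrt{\chi^2-q}},
\end{equation}
then $\sign\rho_\tau=\sign\rho$ with high probability. If instead $q\ge\chi^2+\eps$, then
$\sign\rho_\tau\ne\sign\rho$ with high probability, however small the noise is.

\medskip
The large entries of $\rho$ play no role in~\eqref{main}. Since $q$ is of order $M\lambda^2/N$, the theorem
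allows $M$ of order $N/\ln K$. For comparison, coherence $1/(3M)$ forces $M=O(\sqrt N)$ when $K\ge2N$,
by the Welch bound.

The conditions become explicit for incoherent matrices. Take $\kappa=0$ and suppose that
\begin{equation}\label{coh}
|\ip{a_i}{a_j}|\le\mu\ \ (i\ne j),\qquad (2M-1)\mu\le1-\eps,\qquad M\ln K=o(N).
\end{equation}
Put $\Lambda_0=1/(1-(M-1)\mu)\le2$ and $\theta_0=M\mu\Lambda_0$. The eigenvalues of $G$ lie in
$[1/2,3/2]$. By the Neumann series, the absolute row sums of $G^{-1}$ are at most $\Lambda_0$, so the
entries of $G^{-1}-I=G^{-1}(I-G)$ are at most $2\mu$ in modulus. Hence $\theta\le\theta_0$,
$\Lambda\le\Lambda_0$ and $\omega\le1+\mu$. Define
\begin{equation}\label{crit}
\tau_c=\frac{\sqrt{2\ln K}}{(1-\theta_0)h},\qquad
\mathcal E_c=\chi\,\rho_{\min}\sqrt N\left(\frac{\sqrt{2\ln K}}{1-(2M-1)\mu}+\sqrt{2\ln M}\right)^{-1}.
\end{equation}
For $\tau=(1+\eps)\tau_c$ we have $q\to0$. Theorems~2 and~3 then give no false discoveries at any noise
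level, and exact recovery for $\|e\|\le(1+\eps)^{-3}\mathcal E_c$. Neither constant in~\eqref{crit} can be
improved.

\head{Theorem 4 (Optimality):} Assume~\eqref{coh} with $\mu\to0$, and let all nonzero entries of $\rho$
equal $\rho_{\min}$.

(i) Suppose that $\tau\le(1-\eps)\tau_c$, or that $\|e\|\ge(1+\eps)\mathcal E_c$ and $\tau>0$ is any deterministic
weight. If $M\mu\to0$, then $\sign\rho_\tau\ne\sign\rho$ with probability tending to one, for every $\Ac$ and
$S$. Without the condition $M\mu\to0$, the same holds for some $\Ac$ and $S$, provided
$\mu^2N/\ln K\to\infty$.

(ii) Let $e\sim\mathcal N(0,\sigma^2I)$, and let $S$ be uniform among the sets of size $M$. If
$\rho_{\min}\le(1-\eps)\sigma(\sqrt{2\ln K}+\sqrt{2\ln M})$, then every estimator finds $S$ with probability
tending to zero, even if it knows $\sigma$, $M$ and $\rho_{\min}$.

\medskip
So for $M\mu\to0$ the Noise Collector tolerates exactly the fraction $\chi$ of the noise tolerated by the best
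possible method. It is optimal if and only if $\Sigma/N\to\infty$. In that regime the noise need not be random.

\head{Theorem 5 (Arbitrary noise):} Let $m\to\infty$ and $M\lambda^2=o(N)$. Let $e$ be a fixed vector with
$\|Pe\|=o(\|e\|)$, and put
\[
\nu_1=\sigma^{-1}\max_{j\notin S}|\ip{a_j}{e-Pe}|,\qquad \nu_2=\sigma^{-1}\|G^{-1}\Ac_S^Te\|_\infty .
\]
If $(1-\theta)\lambda\ge(1+\eps)\nu_1+\eps t_K$, then $\supp\rho_\tau\subseteq S$ with high probability. If also
$\rho_{\min}\ge(1+\eps)\sigma(\Lambda\lambda+\nu_2)$, then $\sign\rho_\tau=\sign\rho$ with high probability.

\head{Motivation.} In~\cite{NC,Quad} the weight is calibrated by running the algorithm on pure noise, and the
computations use circulant collectors. The shifts of one vector are not independent, so the theorems there do
not cover these collectors. We wanted a formula for the weight, and a guarantee for a collector that is cheap
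to apply. Deterministic noise is treated in Theorem~2 of~\cite{Quad}, with unspecified constants, for coherence
$O(\sqrt{\ln N/N})$ and $M=O(\sqrt{N/\ln N})$. Exact recovery is obtained there for $\|e\|=O(\|\rho\|_1)$.

Other methods also avoid estimating the noise in advance. The best known is the square-root
Lasso~\cite{BCW}; see~\cite{CD,MBGS} for support recovery by such estimators. Le and Novikov~\cite{LN}
pointed out its relation to the Noise Collector and analyzed a greedy counterpart. Lasso-Zero~\cite{DS} also
appends random columns, but the recovery theorems in~\cite{DS} concern the version without them. The
boundary $\sqrt{2\ln K}+\sqrt{2\ln M}$ is familiar from orthogonal and random Gaussian
designs~\cite{BNST,GJWY}, and Theorem~4(ii) is proved by the usual exchange argument. What is new is that the
linear program~\eqref{NC} attains this boundary, and that a smaller collector misses it by the factor $\chi$.

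Several of our tools are borrowed. Building a dual certificate on the true support, and the quantities $\theta$
and $\theta_s$, come from~\cite{Fuchs,Tropp,Wain}. Formula~\eqref{exact} rests on the Beta law of Campi and
Garatti~\cite{CG}. For independent columns, the value of a random linear program was found
in~\cite{BOT,Stojnic}, and related calculations appear in work on minimum $\ell_1$-norm
interpolation~\cite{LW,WDY,KP}. The spherical case of Lemma~1 is a version of these calculations that is uniform
over a subspace. Balls inside polytopes with independent vertices, and the use of \v Sid\'ak's inequality in
this subject, go back to Gluskin~\cite{Gluskin}; see also~\cite{GKKMR}. Our two main new steps are Lemma~3, which
describes each coordinate of $\rho_\tau$, and Lemma~4, which handles circulant blocks.

\section*{The Noise Collector}

The collector defines a norm and a dual polytope,
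\[
\|x\|_\Cc=\min\{\|\eta\|_1:\Cc\eta=x\}=\max_{z\in Z}\ip xz,\qquad Z=\{z:\|\Cc^Tz\|_\infty\le1\}.
\]
A maximizer $z$ is called a \emph{certificate} of $x$. Problem~\eqref{NC} minimizes
$\tau\|x\|_1+\|b-\Ac x\|_\Cc$. By linear programming duality, $x$ is a solution if and only if some certificate
$z$ of $b-\Ac x$ satisfies
\begin{equation}\label{kkt}
\ip{a_j}z=\tau\sign x_j\ \text{ if }x_j\ne0,\qquad |\ip{a_j}z|\le\tau\ \text{ for all }j .
\end{equation}
The same $z$ then has these properties for every solution.

We use two properties of $\Cc$. The first is that $O\Cc$ has the law of $\Cc$ for every orthogonal $O$. The
second is the following lemma. Put $R=\sqrt N/h$.

\head{Lemma 1:} Let $E$ be a subspace of dimension $o(N)$, independent of $\Cc$. With high probability,
uniformly over unit vectors $x\in E$ and certificates $z$ of $x$,
\[
\|x\|_\Cc=(\chi+o(1))R,\qquad \|z\|=(1+o(1))R .
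\]

Thus $\chi$ is the cosine of the angle between a vector and its certificate. From now on $E=V+\R e$, and
$\Omega$ is the event of Lemma~1. For isotropic noise we include in $\Omega$ the event $\|Pe\|=o(\|e\|)$, which
has high probability because $M=o(N)$. On $\Omega$ all $o(1)$ terms have uniform deterministic bounds. We write
$P_W$ for the orthogonal projection on a subspace $W$.

\head{Lemma 2:} Fix $e$. Let $W\subset E$ be a subspace and $y\in E\setminus W$. Let $\mathcal P\subset W$ be a
polytope that contains a point of length at most $(\chi-c)R$, for a constant $c>0$. Let $z$ be the shortest
maximizer of $\ip yz$ over $\{z\in Z:P_Wz\in\mathcal P\}$, with $z=0$ if this set is empty. Write
\[
z=p+\alpha u+w,\qquad p\in W,\quad u=\frac{y-P_Wy}{\|y-P_Wy\|},\quad w\perp W+\R u .
\]
Then the law of $w$ is invariant under orthogonal maps of $(W+\R u)^\perp$, and on $\Omega$
\[
\|p\|^2+\alpha^2=(\chi^2+o(1))R^2,\qquad \|w\|^2=(1-\chi^2+o(1))R^2 .
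\]
If $\mathcal P$ is a single point, then also $\alpha>0$ on $\Omega$.

\medskip
Lemma~2 controls false positives. To find all of $S$ we must control each coordinate of $\rho_\tau-\rho$. If $x$
has the signs of $\rho$ and $\Delta=\Ac(x-\rho)$, then the objective equals $\tau\|\rho\|_1+J(\Delta)$, where
\[
J(\Delta)=\tau\ip d\Delta+\|e-\Delta\|_\Cc,\qquad \Delta\in V .
\]
Moving one coordinate by $\sigma t_K$ changes $J$ by a relative amount of order $t_K^2/N$, far below the
accuracy of Lemma~1. So we cannot simply replace $\|\cdot\|_\Cc$ by a Euclidean norm. Instead we freeze one
linear functional of $\Delta$, minimize over the others, and read the slope from the certificate. Put
\[
\chi_1=\sqrt{\chi^2-q},\qquad \chi_2=\sqrt{1-\chi^2}.
\]

\head{Lemma 3:} Let $\chi^2-q$ be bounded below by a positive constant, and fix $e\notin V$. Let $n\in V$ be a
unit vector and $t\in\R$, with $|t|+\lambda|\ip dn|=o(\sqrt N)$. Put $Y=\ip ne/\sigma$. There is a random variable
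$X$, distributed as $\sqrt{N-M}$ times a coordinate of a uniform point of $\mathbb S^{N-M-1}$, with the following
property. If $\|Pe\|=o(\|e\|)$, then on $\Omega$ the function $J$ attains its minimum, and there is a number
\begin{equation}\label{slope}
L=\lambda\ip dn+(\chi_1+o(1))(t-Y)-(\chi_2+o(1))X
\end{equation}
such that every minimizer satisfies $\ip n\Delta\ge\sigma t$ if $L<0$, and $\ip n\Delta\le\sigma t$ if $L>0$.

\medskip
The law of $X$ does not depend on $e$. So for random noise $X$ and $Y$ are independent, and the collector acts
as a second source of white noise. Its strength $\chi_2$ vanishes as $m\to\infty$.

\section*{Fast Noise Collector Algorithm}

Let $\Cc_0=[\Cc_1|\cdots|\Cc_m]$. For the fast collector the constraint in~\eqref{NC} is
$Q^T\Ac x+\Cc_0\eta=Q^Tb$. This gives the following procedure.
\begin{enumerate}
\item Compute $h$ from~\eqref{hchi}. If the coherence is $o(1/M)$, take $\tau=(1+\eps)t_K/h$. If it is only known to
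be at most $1/(3M)$, then $\theta\le1/2$, and we take twice this value.
\item Draw $Q$ and the $m$ generating vectors.
\item Solve~\eqref{NC} with $Q^T\Ac$, $\Cc_0$ and $Q^Tb$, for instance by the soft thresholding iteration used
in~\cite{NC}.
\end{enumerate}
No step uses $\sigma$ or the value of $M$. A product with $\Cc_0$ costs $O(\Sigma\ln N)$ operations by the FFT. A
product with $Q$ costs $O(N^2)$, which is less than a product with a dense $\Ac$. Each iteration therefore has the
same order of cost as in~\cite{NC}. The next lemma replaces the independence of the columns.

\head{Lemma 4:} Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\R^N$, let $U$ be the cyclic shift,
and let $t\ge0$. With high probability, all unit vectors $z$ satisfy
\[
\Big(\frac1\Sigma\sum_{i=1}^m\sum_{k=1}^{N}\big(|\ip{U^kg_i}z|-t\big)_+^2\Big)^{1/2}
\ge\big(\E(|\xi|-t)_+^2\big)^{1/2}-C_\kappa\ln N\sqrt{\frac{\ln\Sigma}m}.
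\]

If $e$ is isotropic and $\Ac$ is an independent random matrix with a rotation invariant law, then omitting $Q$ does
not change the law of $\rho_\tau$. We do not know whether $Q$ can be omitted for every fixed $\Ac$.

\section*{Application to imaging}

In passive array imaging, $a_j$ is the normalized vector of Green's functions from the $j$-th pixel to the
receivers, at several frequencies. We take real source amplitudes and stack the real and imaginary parts of the
data. In a homogeneous three-dimensional medium the Green's function has modulus $1/(4\pi r)$ at distance $r$.
If all distances from pixels to receivers lie in $[r_-,r_+]$, then
\[
\|a_j\|_\infty\le H/\sqrt N,\qquad H=\sqrt2\,r_+/r_- .
\]
Suppose that $H$ is fixed, that the coherence is at most $1/(3M)$, and that $M\ln K=o(N)$ and $m\to\infty$. Let the
entries of $e\neq0$ be independent and symmetric. They may have different laws and need not have any moments.

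Condition on the moduli of these entries. Hoeffding's inequality gives $\|\Ac^Te\|_\infty\le1.1H\sigma t_K$ with high
probability. Since $\theta\le1/2$ and $\Lambda_0\le3/2$, this implies $\nu_1,\nu_2\le1.65Ht_K$ and
$\|Pe\|^2=O(M\sigma^2t_K^2)=o(\|e\|^2)$. Apply Theorem~5 with $\eps=0.04$ and $\tau=4Ht_K/h$. With high probability
the image has no false sources, and it contains all the true ones if
\[
\|e\|\le\frac{\rho_{\min}\sqrt N}{8Ht_K}.
\]
In particular, a weak source is not hidden by stronger ones, however large their amplitudes are.

\section*{Proofs}

We use the following standard facts; see~\cite{BLM,Versh} for the first three. The letter $g$ denotes a standard
Gaussian vector, and $o_P(1)$ a term that tends to zero in probability.

(F1) If $\zeta$ is uniform on $\mathbb S^{k-1}$ and $\|a\|\le1$, then $\E e^{x\sqrt k\ip a\zeta}\le e^{x^2/2}$. Hence, if
$w$ has a rotation invariant law in a fixed subspace of dimension $(1-o(1))N$, a union bound gives
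$\|\Ac^Tw\|_\infty\le(1+\eps/2)t_K\|w\|/\sqrt N$ with high probability.

(F2) If $f$ is $\ell$-Lipschitz, then $f(g)$ deviates from its mean by more than $\ell y$ in a given direction with
probability at most $e^{-y^2/2}$. If $f\ge0$, then also $0\le(\E f^2)^{1/2}-\E f\le\ell$.

(F3) If $k\to\infty$ and $\ip{v_i}{v_j}=\delta_{ij}+o(1)$ uniformly for $i,j\le k$, then
$\max_j\ip{v_j}g=(1+o_P(1))\sqrt{2\ln k}$. This follows from the Sudakov--Fernique inequality and (F2).

(F4) \v Sid\'ak's inequality~\cite{Sidak}: for unit vectors $c_1,\dots,c_\Sigma$,
$\Pp(\max_j|\ip{c_j}g|\le t)\ge\Pp(|\xi|\le t)^\Sigma$.

(F5) Gordon's min-max theorem and its convex form~\cite{TOH}. Let $\Gamma$, $g$, $g'$ have independent standard
normal entries, let $\mathcal B,\mathcal Y$ be compact, and let $\psi$ be continuous. Put
\[
\Phi=\min_{z\in\mathcal B}\max_{y\in\mathcal Y}\big[\ip y{\Gamma^Tz}+\psi(y)\big],\qquad
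\phi=\min_{z\in\mathcal B}\max_{y\in\mathcal Y}\big[\|z\|\ip gy+\|y\|\ip{g'}z+\psi(y)\big].
\]
Then $\Pp(\Phi<x)\le2\Pp(\phi\le x)$ for all $x$. If both sets are convex and $\psi$ is concave, then also
$\Pp(\Phi>x)\le2\Pp(\phi\ge x)$.

We start with Lemma~4, which is needed for Lemma~1.

\head{Proof of Lemma 4:} Split $\R^N$ into its real Fourier subspaces. They are mutually orthogonal, invariant under
$U$, and of dimension one or two. Let $z^f$ be the component of $z$ at frequency $f$. Then $\ip{U^kg}z$ depends only
on the components of $g$ at the frequencies of $z$. Diagonalizing the circulant matrix generated by $z$ gives
\begin{equation}\label{circ}
\sum_k\ip{U^kg}z^2\le N\|g\|^2\max_f\|z^f\|^2 .
\end{equation}
For $v\in\R^N$ and $r\ge0$ define
\[
F(v,r)=\Big(\frac1\Sigma\sum_{i,k}\E_\xi\big(|\ip{U^kg_i}v+r\xi|-t\big)_+^2\Big)^{1/2}.
\]
We must compare $F(z,0)$ with $F(0,1)$.

For $0\le l\le\log_2N$, let $\mathcal T_l$ be the set of triples $(v,w,r)$ with the following properties: $v$ and $w$
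have disjoint sets of at most $2^l$ frequencies each, $\max_f\|w^f\|\le2^{-l/2}$, and
$\|v\|^2+\|w\|^2+r^2=1$. Fix such a triple, put $r'=(\|w\|^2+r^2)^{1/2}$, and condition on the components of the $g_i$
at the frequencies of $v$. Each $\ip{U^kg_i}w$ is still $\mathcal N(0,\|w\|^2)$, so the conditional mean of
$F(v+w,r)^2$ is $F(v,r')^2$. By~\eqref{circ} and Minkowski's inequality, $F(v+w,r)$ is a $(2^lm)^{-1/2}$-Lipschitz
function of the remaining components. By (F2), with probability at least $1-e^{-y^2/2}$,
\begin{equation}\label{step}
F(v+w,r)\ge F(v,r')-\frac{1+y}{\sqrt{2^lm}} .
\end{equation}

There are at most $(N+1)^{2^{l+1}}$ choices of the two sets of frequencies. For each choice the triples lie in the unit
sphere of a space of dimension at most $2^{l+2}+1$. So $\mathcal T_l$ contains a $\Sigma^{-1/2}$-net with at most
$\exp(C2^l\ln\Sigma)$ points. Take $y=C'_\kappa\sqrt{2^l\ln\Sigma}$ with $C'_\kappa$ large. With high probability,
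\eqref{step} holds on all these nets and $\max_i\|g_i\|\le2\sqrt N$. Both sides of~\eqref{step} are then
$O(\sqrt N)$-Lipschitz in the triple, so passing from the net to $\mathcal T_l$ costs $O(m^{-1/2})$. Hence
\begin{equation}\label{step2}
F(v+w,r)\ge F(v,r')-C''_\kappa\sqrt{\ln\Sigma/m}\qquad\text{on every }\mathcal T_l .
\end{equation}

Given a unit vector $z$, rank the frequencies by decreasing $\|z^f\|$. Let $w_l$ be the part of $z$ with ranks in
$[2^l,2^{l+1})$. Put $v_l=\sum_{j<l}w_j$ and $r_l=\|z-v_l-w_l\|$. Then $(v_l,w_l,r_l)\in\mathcal T_l$. The corresponding
$O(\ln N)$ inequalities~\eqref{step2} telescope from $F(0,1)$ to $F(z,0)$. $\Box$

\head{Proof of Lemma 1:} In this proof $\eps$ is an arbitrary small constant. We show the following, outside one event
of probability $o(N^{-\kappa})$.
\begin{itemize}
\item[(a)] For each fixed unit $x$, the bound $\|x\|_\Cc\ge(\chi-O(\eps))R$ fails with probability $O(e^{-cN})$,
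where $c=c(\eps)>0$.
\item[(b)] Every $z\in Z$ satisfies $\|P_Ez\|^2/R^2\le\chi^2-c_*(\|z\|/R-1)^2+O(\eps)$, where $c_*>0$ does not depend
on $\eps$.
\end{itemize}
These imply the lemma. By (b), $\|\cdot\|_\Cc$ is $O(R)$-Lipschitz. The unit sphere of $E$ has an $\eps$-net with
$e^{o(N)}$ points, so the bound in (a) holds for all unit $x\in E$ at once. If $z$ is a certificate of such an $x$, then
$(\chi-O(\eps))R\le\ip xz\le\|P_Ez\|$. Now (b) gives $\|x\|_\Cc=(\chi+O(\eps))R$ and $\|z\|=(1+O(\sqrt\eps))R$. Finally,
let $\eps\to0$ slowly.

\emph{The function behind $\chi$.} For $v\ge0$ put
\[
D(v)=\big(m\,\E(v|\xi|-h)_+^2\big)^{1/2},\qquad \Psi(v)=v^2-D(v)^2 .
\]
Then $\Psi(0)=0$ and $\Psi(1)=\chi^2$. Gaussian integration by parts gives
\[
\Psi'(v)=2v\Big(1-\frac{\Pp(|\xi|>h/v)}{\Pp(|\xi|>h)}\Big).
\]
The function $e^{x^2/2}\Pp(|\xi|>x)$ decreases. So the ratio above is at most $\exp(h^2(1-v^{-2})/2)$ for $v\le1$, and at
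least this number for $v\ge1$. Since $h$ is bounded away from zero, we get $\Psi'(v)\ge cv(1-v)$ for $v\le1$, and
$\Psi'(v)\le-c(v-1)$ for $v\ge1$. Therefore
\begin{equation}\label{Psi}
\Psi(v)\le\chi^2-c_*(v-1)^2,\qquad v\ge0 .
\end{equation}
Taking $v=0$ gives $\chi^2\ge c_*$. The bound on the ratio also gives $\chi^2=\int_0^1\Psi'\to1$ as $m\to\infty$.

\emph{The spherical collector.} Obtain $\Cc$ by normalizing the columns of a Gaussian matrix $\Gamma$, and put
$Z_\Gamma=\{z:\|\Gamma^Tz\|_\infty\le h\}$. Since $\ln\Sigma=o(N)$, with high probability
$(1-\eps)RZ_\Gamma\subset Z\subset(1+\eps)RZ_\Gamma$. It is thus enough to prove (a) and (b) for $Z_\Gamma$, with $R$
replaced by $1$.

Let $\delta(x)=\max_{\|y\|\le1}(\ip yx-h\|y\|_1)$ be the distance from $x$ to $[-h,h]^\Sigma$. Use (F5) with
$\mathcal Y$ the unit ball and $\psi(y)=-h\|y\|_1$. Then $\Phi\ge0$, and $\Phi=0$ exactly when $\mathcal B$ meets
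$Z_\Gamma$. The inner maximum in $\phi$ is at most
\begin{equation}\label{aux}
\big(\delta(\|z\|g)+\ip{g'}z\big)_+,
\end{equation}
with equality if $\delta(\|z\|g)>0$. By (F2), for each bounded $v$, $\delta(vg)/\sqrt N$ is within any fixed distance of
$D(v)$, except with exponentially small probability.

For (a), put $a=\chi-\eps$ and $\mathcal B=\{\|z\|\le1,\ \ip xz=a\}$. Evaluate~\eqref{aux} at the unit vector
$z=ax-\sqrt{1-a^2}\,P_{x^\perp}g'/\|P_{x^\perp}g'\|$. The expression in parentheses, divided by $\sqrt N$, concentrates at
$\sqrt{1-\chi^2}-\sqrt{1-a^2}\le-\eps^2/2$. So $\phi=0$ with probability $1-O(e^{-cN})$. The convex part of (F5) gives
$\Pp(\Phi>0)\le2\Pp(\phi>0)$, which proves (a).

For (b), put $B=1+\sqrt{2/c_*}$, so that $\Psi(B)\le-1$, and take
\[
\mathcal B=\{z:\|z\|\le B,\ D(\|z\|)\ge\|P_{E^\perp}z\|+3\eps\}.
\]
Both $D(v)$ and $\delta(vg)$ are nondecreasing in $v$. Apply concentration at the boundedly many $v\le B$ where $D(v)$ is
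a multiple of $\eps/2$ not exceeding $B+1$. With high probability,
\[
\delta(vg)\ge\sqrt N\big(\min(D(v),B+1)-\eps\big)\qquad\text{for all }v\le B .
\]
Since $\dim E=o(N)$, with high probability we also have, for all $\|z\|\le B$,
\[
\ip{g'}z\ge-\|g'\|\,\|P_{E^\perp}z\|-B\|P_Eg'\|\ge-\sqrt N\big(\|P_{E^\perp}z\|+\eps\big).
\]
Then $\phi\ge\eps\sqrt N$, and by (F5) the set $\mathcal B$ misses $Z_\Gamma$ with high probability. So every $z\in Z_\Gamma$
with $\|z\|\le B$ satisfies
\[
\|P_Ez\|^2=\|z\|^2-\|P_{E^\perp}z\|^2\le\Psi(\|z\|)+6B\eps+9\eps^2 .
\]
This excludes $\|z\|=B$. As $Z_\Gamma$ is convex and contains $0$, it also excludes $\|z\|>B$. Now (b) follows
from~\eqref{Psi}.

\emph{The fast collector.} Here $h^2\sim2\ln m$ and $\chi\to1$. Write the generating vectors as $g_i/\|g_i\|$, and apply
Lemma~4 with $t=(1-\eps)h$. The first term on its right side is $m^{-(1-\eps)^2/2+o(1)}$, and the second is
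$m^{-1/2+o(1)}$. So $\max_{i,k}|\ip{U^kg_i}z|>(1-\eps)h$ for every unit $z$. With high probability all
$\|g_i\|\le(1+\eps)\sqrt N$. Then $v=\|z\|/R\le1+O(\eps)$ on $Z$. For such $v$ we have $v^2\le1-(v-1)^2+O(\eps)$, which
gives (b).

For (a), fix $\Cc_0$ and let $Z_0$ be its dual polytope. Put $h'=(1+\eps)h$, so that $\Pp(|\xi|>h')=o(1/m)$. By (F4),
$\Pp(g\in h'Z_0)\ge e^{-o(N)}$. By (F2), the mean distance from $g$ to $h'Z_0$ must then be $o(\sqrt N)$. So with probability
$1-O(e^{-cN})$ we have $\|g\|\ge(1-\eps)\sqrt N$, and $\|g-h'z\|\le\eps\sqrt N$ for some $z\in Z_0$. In that case
\[
\ip{g/\|g\|}z\ge(1-2\eps)\sqrt N/h'\ge(1-3\eps)R .
\]
Since $\|x\|_\Cc=\|Q^Tx\|_{\Cc_0}$ and $Q^Tx$ has the law of $g/\|g\|$, (a) follows. $\Box$

\head{Proof of Lemma 2:} The shortest maximizer is unique. If an orthogonal map $O$ fixes $W+\R u$ pointwise, then replacing
$\Cc$ by $O\Cc$ replaces $z$ by $Oz$. This gives the invariance of $w$.

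Let $E'=W+\R u$. The support function of $P_{E'}Z$ is the restriction of $\|\cdot\|_\Cc$ to $E'$. On $\Omega$, therefore,
$P_{E'}Z$ lies between two centered balls of radii $(\chi\pm o(1))R$. In particular the feasible set is not empty. By the
optimality conditions for linear programs, $y=x+v$, where $v\in W$ and $x$ is in the normal cone of $Z$ at $z$. Thus $z$ is a
certificate of $x\in E'$, and $x\ne0$ because $y\notin W$. Lemma~1 gives $\|z\|=(1+o(1))R$ and
\[
(\chi-o(1))R\le\ip xz/\|x\|\le\|P_{E'}z\|\le(\chi+o(1))R .
\]
Both estimates follow. If $\mathcal P=\{p\}$, then $\alpha$ is the largest number with $p+\alpha u\in P_{E'}Z$. It is positive
because $p$ is an interior point of this set. $\Box$

\head{Proof of Lemma 3:} Let $W=V\cap n^\perp$. Apply Lemma~2 with $y=e-\sigma tn$ and $\mathcal P=\{\tau P_Wd\}$. This is
allowed because $\tau\|d\|=\sqrt q\,R$. Let $z=p+\alpha u+w$ be the resulting vector. Write $w=\|w\|\zeta$, with $\zeta$ uniform on
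the unit sphere of $(W+\R u)^\perp$; if $w=0$, draw $\zeta$ independently. This space has dimension $N-M$, and the projection $n'$
of $n$ on it is nonzero since $e\notin V$. Put $X=\sqrt{N-M}\ip{n'}\zeta/\|n'\|$.

On $\Omega$ we have $J(\Delta)\ge(\chi-\sqrt q-o(1))R\|\Delta\|-\|e\|_\Cc$, so $J$ attains its minimum. The function
$\varphi(r)=\min\{J(\Delta):\ip n\Delta=r\}$ is convex. By duality,
\[
\varphi(r)=\tau r\ip dn+\max\{\ip{e-rn}{z'}:z'\in Z,\ P_Wz'=\tau P_Wd\}.
\]
Hence $\tau\ip dn-\ip nz$ is a subgradient of $\varphi$ at $r=\sigma t$. Let $L$ be $h$ times this number. Its sign locates the
minimizers as claimed.

It remains to compute $\ip nz=\alpha\ip nu+\ip nw$. We have $y-P_Wy=e-Pe+\sigma(Y-t)n$ and $|Y|\le\|Pe\|/\sigma=o(\sqrt N)$. So
\[
\ip nu=(1+o(1))(Y-t)/\sqrt N=o(1),\qquad \|n'\|=1-o(1).
\]
Also $\|p\|^2=\tau^2(\|d\|^2-\ip dn^2)=(q-o(1))R^2$. Lemma~2 gives $\alpha=(\chi_1+o(1))R$ and $\|w\|=(\chi_2+o(1))R$. Since
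$hR=\sqrt N$, we obtain~\eqref{slope}. $\Box$

\head{Proof of Theorem 1:} Almost surely $e$ has a unique certificate $z$. By~\eqref{kkt}, $\rho_\tau=0$ if
$\|\Ac^Tz\|_\infty<\tau$, and $\rho_\tau\ne0$ if $\|\Ac^Tz\|_\infty>\tau$. Rotating $\Cc$ and $e$ together shows that
$\zeta=z/\|z\|$ is uniform and independent of $\|z\|$. On $\Omega$, $\|z\|=(1+o(1))R$. The first two claims follow from (F1) and (F3).

For~\eqref{exact} we follow the counting argument of~\cite{CG}. Fix $e$, and let $z_k$ be its certificate for the first $k\ge N$
columns. Almost surely any $N$ columns form a basis in which $e$ has no zero coordinate, and no $N+1$ constraints are active at one
point. Thus exactly one set of $N$ columns has a certificate that satisfies all $k$ constraints, namely the active set of $z_k$. Let
$\pi(z)$ be the probability that a new column $c$ has $|\ip cz|>1$. By exchangeability, for bounded $f$,
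\[
\E f(\pi(z_k))=\binom kN\,\E\big[f(\pi(z_N))(1-\pi(z_N))^{k-N}\big].
\]
The choice $f=1$ determines all moments of $1-\pi(z_N)$, and shows that $\pi(z_N)$ has density $Nx^{N-1}$ on $[0,1]$. The choice
$k=\Sigma$ then shows that $\pi(z)$ has the law $\mathrm{Beta}(N,\Sigma-N+1)$. This is the law of the $N$-th smallest of $\Sigma$
independent uniform variables. But $\pi(z)$ is the tail function of $|\zeta_1|$ evaluated at $1/\|z\|$, so $1/\|z\|$ has the law of
$T$. This law is continuous, so ties have probability zero. $\Box$

\head{Proof of Theorem 2:} Restrict~\eqref{NC} to vectors supported in $S$. The dual problem is the one in Lemma~2, with $W=V$,
$y=b$ and $\mathcal P=\{p\in V:\|\Ac_S^Tp\|_\infty\le\tau\}$. Let $z$ be its shortest solution. For $j\notin S$,
\begin{equation}\label{erc}
|\ip{a_j}{Pz}|=|\ip{G^{-1}\Ac_S^Ta_j}{\Ac_S^Tz}|\le\theta\tau .
\end{equation}
Apply to $\Cc$ and $e$ together an orthogonal map that fixes $V$ pointwise. This shows that $z-Pz$ has a rotation invariant law in
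$V^\perp$. On $\Omega$ its length is at most $(1+o(1))R$. By (F1), with high probability,
\[
h|\ip{a_j}z|\le\theta\lambda+(1+\eps/2+o(1))t_K<\lambda\qquad\text{for all }j\notin S .
\]
So $z$ and a restricted solution satisfy~\eqref{kkt}. The strict inequalities force every solution to vanish outside $S$. $\Box$

\head{Proof of Theorem 3:} Let $z$ be given by Lemma~2 with $W=V$, $y=e$ and $\mathcal P=\{\tau d\}$. This is the dual of the
minimization of $J$. On $\Omega$, therefore, $z$ is a certificate of $e-\Delta$ for every minimizer $\Delta$, and
$\Ac_S^Tz=\tau s$. As before, $z-Pz$ has a rotation invariant law in $V^\perp$. On $\Omega$ its squared length is
$(1-q+o(1))R^2$. By (F1) and the first condition in~\eqref{main}, with high probability
\begin{equation}\label{off}
|\ip{a_j}z|<\tau\qquad\text{for all }j\notin S .
\end{equation}

Let $f_i$, $i\in S$, be the columns of $\Ac_SG^{-1}$. Then $1\le\|f_i\|\le\omega$ and $\ip{f_i}d=(G^{-1}s)_i$. If $x$ is supported in
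$S$ and $\Delta=\Ac(x-\rho)$, then $x_i-\rho_i=\ip{f_i}\Delta$. Fix $i$ and apply Lemma~3 with
\[
n=\frac{s_if_i}{\|f_i\|},\qquad t=-\frac{1+\eps/2}{\chi_1}\Big(\frac{\Lambda\lambda}{\|f_i\|}+\sqrt{1-q}\;t_M\Big).
\]
Here $|\ip dn|\le\Lambda/\|f_i\|$, so its hypotheses hold. The bounds on the spectrum of $G$ show that $\omega$ is bounded and that
$\Lambda\ge\|d\|^2/M$ is bounded away from zero. By~\eqref{main}, so is $\lambda/t_K$. Hence~\eqref{slope} gives, for a constant $c>0$,
\[
L\le-2ct_K-\sqrt{1-q}\;t_M-(\chi_1Y+\chi_2X)+o(1)(|X|+|Y|).
\]
The variables $X$ and $Y$ are independent, and $\chi_1^2+\chi_2^2=1-q$. By (F1),
\[
\Pp\big(-(\chi_1Y+\chi_2X)\ge\sqrt{1-q}\;t_M+ct_K\big)\le e^{-t_M^2/2-c^2t_K^2/2},
\]
\[
\Pp\big(\max(|X|,|Y|)>2t_K\big)\le4e^{-2t_K^2}.
\]
Both bounds are $o(M^{-1}N^{-\kappa})$. So with high probability $L<0$ for all $i\in S$. Then every minimizer of $J$ satisfies
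\[
s_i\ip{f_i}\Delta\ge\sigma t\|f_i\|\ge-(1+\eps/2)\frac\sigma{\chi_1}\big(\Lambda\lambda+\omega\sqrt{1-q}\;t_M\big)>-\rho_{\min}.
\]
The corresponding $x$ has the signs of $\rho$, and $(x,z)$ satisfies~\eqref{kkt}. Any other solution $x'$ is supported in $S$,
by~\eqref{off}. Moreover $z$ is a certificate of $b-\Ac x'$ and $Pz=\tau d$, so $\Ac(x'-\rho)$ minimizes $J$. Hence $x'$ has the
same signs.

For the last claim, a solution with the signs of $\rho$ gives, by~\eqref{kkt}, a point $z\in Z$ with $Pz=\tau d$. On $\Omega$ this forces
$\sqrt q\,R=\|Pz\|\le(\chi+o(1))R$. $\Box$

\head{Proof of Theorem 4:} Here $\kappa=0$ and $s=\mathbf 1$. We prove (i) for all matrices that satisfy~\eqref{coh} and, uniformly in
the indices,
\begin{equation}\label{hom}
\ip{a_j}d=\theta_0+o(1)\ \ (j\notin S),\qquad (G^{-1}\mathbf 1)_i=\Lambda_0+o(1)\ \ (i\in S).
\end{equation}
If $M\mu\to0$, this is automatic. Otherwise choose $\Ac_S$ with $G=(1+\mu)I-\mu\mathbf 1\mathbf 1^T$. Then
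$G^{-1}\mathbf 1=\Lambda_0\mathbf 1$ and $\mu\|d\|^2=\theta_0\le1-\eps$. For $j\notin S$ put
\[
a_j=\mu d+\sqrt{1-\mu\theta_0}\;y_j,
\]
where the $y_j$ are unit vectors in $V^\perp$ with $|\ip{y_j}{y_k}|\le\eps\mu$ for $j\neq k$. By (F1), random vectors have this property
with positive probability when $\mu^2N/\ln K\to\infty$. This matrix has unit columns and satisfies~\eqref{coh} and~\eqref{hom}.

Suppose that a solution $x$ has the signs of $\rho$. Then $\Delta=\Ac(x-\rho)$ is a local, hence global, minimizer of $J$. The vector $z$
in~\eqref{kkt} maximizes $\ip ez$ over $\{z\in Z:Pz=\tau d\}$. This polytope is independent of $e$, so almost surely the maximizer is
unique, and $z$ is the vector used in the proof of Theorem~3. Passing to subsequences, we may assume that $\theta_0$ converges, that
$\lambda/t_K\to\ell\in[0,\infty]$, and that $M$ is bounded or tends to infinity. If $\ell<\infty$, then $q\to0$.

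\emph{Case 1: $\ell\lim(1-\theta_0)<1$.} This covers $\tau\le(1-\eps)\tau_c$. For $j\notin S$ we have $\|Pa_j\|^2\le2M\mu^2\to0$, so (F3)
applies to the vectors $a_j-Pa_j$. The vector $z-Pz$ has a uniform direction in $V^\perp$ and length $(1+o_P(1))R$. Therefore
\[
h\max_{j\notin S}\ip{a_j}z=\theta_0\lambda+(1+o_P(1))t_K .
\]
This exceeds $\lambda$ with probability tending to one, contrary to~\eqref{kkt}.

In the other two cases $\|e\|\ge(1+\eps)\mathcal E_c$, that is,
\begin{equation}\label{weak}
(1+\eps)\rho_{\min}\le\frac\sigma\chi\Big(\frac{\Lambda_0t_K}{1-\theta_0}+t_M\Big).
\end{equation}

\emph{Case 2: $1\le\ell\lim(1-\theta_0)<\infty$.} Use Lemma~3 with $n=d/\|d\|$ and $t=-(1\pm\eps')\lambda\|d\|/\chi$, for any fixed
$\eps'>0$. Since $\lambda\|d\|\to\infty$ while $X$ and $Y$ are bounded in probability, every minimizer of $J$ satisfies
\begin{equation}\label{bias}
\ip d\Delta=-(1+o_P(1))\,\sigma\lambda\|d\|^2/\chi .
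\end{equation}
Let $\Delta'$ be the projection of $\Delta$ on $V'=V\cap d^\perp$. By~\eqref{hom}, uniformly in $i\in S$,
\[
x_i=\rho_{\min}-(1+o_P(1))\sigma\Lambda_0\lambda/\chi+\ip{f_i}{\Delta'} .
\]
In view of~\eqref{weak}, we get the contradiction $\min_ix_i<0$ once we show that
\begin{equation}\label{fluct}
\min_{i\in S}\ip{f_i}{\Delta'}\le-\frac\sigma\chi\big(t_M-o_P(1)t_K\big).
\end{equation}
Since $\sum_if_i=d$, the left side is at most zero. This proves~\eqref{fluct} for bounded $M$.

Let $M\to\infty$. The minimizer of $J$, when it exists, is almost surely unique. Indeed, the vectors $p\in V$ for which the polyhedral
function $\ip p\Delta+\|e-\Delta\|_\Cc$ has several minimizers lie in finitely many hyperplanes. Such hyperplanes meet a sphere in a null
set. By rotation invariance, the probability of non-uniqueness is the same for all $p$ of length $\tau\|d\|$, so it is zero.

Set $\Delta=0$ when there is no minimizer. Rotating $\Cc$ and $e$ within $V'$ shows that $\Delta'$ has a rotation invariant law. So we can
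write $\chi\Delta'/\sigma=\Theta\sqrt M\,g/\|g\|$, where $g$ is standard Gaussian in $V'$ and $\Theta\ge0$ is independent of $g$. For a unit
$n\in V'$ and fixed $t$, the number $L$ in~\eqref{slope} converges in law to $\chi t-\xi$. By Lemma~3, $\chi\ip n\Delta/\sigma$ converges in
law to $\xi$. Hence so does $\Theta\ip ng$, and $\E e^{-y^2\Theta^2/2}\to e^{-y^2/2}$ for every $y$. By the continuity theorem for Laplace
transforms, $\Theta\to1$ in probability. Finally,
\[
\ip{P_{V'}f_i}{P_{V'}f_k}=(G^{-1})_{ik}-\frac{\ip{f_i}d\ip{f_k}d}{\|d\|^2}=\delta_{ik}+O(\mu+1/M),
\]
so (F3) gives~\eqref{fluct}.

\emph{Case 3: $\ell=\infty$.} Adding the inequalities that express minimality of $J$ for two weights shows that $\ip d\Delta$ does not
increase with $\tau$. So~\eqref{bias}, applied to the weight $\ell_1t_K/h$ with any fixed $\ell_1>0$, gives
\[
\sum_{i\in S}(x_i-\rho_i)=\ip d\Delta\le-(1+o_P(1))M\Lambda_0\,\sigma\ell_1t_K/\chi .
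\]
For large $\ell_1$ this is less than $-M\rho_{\min}$, by~\eqref{weak}. So some $x_i$ is negative, and (i) is proved.

For (ii), the probability of success is largest for an estimator that maximizes the likelihood. Replacing $i\in S$ by $j\notin S$ strictly
increases the likelihood if
\[
\ip e{a_j}-\ip e{a_i}>\rho_{\min}(1-\ip{a_i}{a_j}).
\]
By (F3), the maximum of the left side over $i$ and $j$ is $\sigma(t_K+t_M+o_P(1)t_K)$; for bounded $M$ the term with $i$ is negligible. The
right side is at most $(1+\mu)\rho_{\min}$. So, with probability tending to one, $S$ does not maximize the likelihood. $\Box$

\head{Proof of Theorem 5:} Now $q\to0$, $\chi_1\to1$ and $\chi_2\to0$. Let $z=p+\alpha u+w$ be the certificate used in the proof of Theorem~2,
or the one used for Theorem~3. In both cases $u=(e-Pe)/\|e-Pe\|$ and~\eqref{erc} holds. By Lemma~2, $w$ has a rotation invariant law, and on
$\Omega$ we have $|\alpha|\le(1+o(1))R$ and $\|w\|=o(R)$. By (F1), with high probability,
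\[
h|\ip{a_j}z|\le\theta\lambda+(1+o(1))\nu_1+o(t_K)<\lambda\qquad\text{for all }j\notin S .
\]
This proves the first claim, and also~\eqref{off}.

For $i\in S$ apply Lemma~3 with $n=s_if_i/\|f_i\|$ and $t=-(1+\eps/2)(\Lambda\lambda+\nu_2)/\|f_i\|$. Its hypotheses hold because
$\Lambda\lambda=O(\sqrt M\lambda)$ and $\nu_2\le\omega\|Pe\|/\sigma$ are both $o(\sqrt N)$. Since $|Y|\le\nu_2/\|f_i\|$ and
$\lambda\ge\eps t_K$, we get $L\le-ct_K+o(1)|X|$ for a constant $c>0$. With high probability $|X|\le2t_K$ for all $i$, and then $L<0$. So
every minimizer of $J$ has $s_i\ip{f_i}\Delta>-\rho_{\min}$ for all $i\in S$, and we conclude as in Theorem~3. $\Box$

\end{document}
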